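# A Sharp Threshold for Parallel SGD with Projected Combiners

Claude

*Autonomous unpublished manuscript*

**Abstract.** SymSGD parallelizes stochastic gradient descent (SGD) by having each thread return its local model together with a $k$-column random projection of a Jacobian. Its convergence theorem assumes that gradient noise vanishes at the optimum and that staleness shrinks with the distance to the optimum. This paper replaces both assumptions with an inequality $k>k^*$, where $k^*$ is an explicit function of the block size, the delay and the Hessian spectrum. Above $k^*$, SymSGD converges almost surely. Nonquadratic costs need a staleness check, which fires only finitely often. For least squares, $k^*$ is the exact mean-square threshold, and Gaussian projections diverge almost surely once $k$ is an absolute constant below it. With bounded blocks, one column and $O(\log\log T)$ broadcasts suffice to track the sequential run on $T$ examples to within a vanishing fraction of its usual fluctuation scale.

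## 1 Introduction

Every step of SGD needs the result of the step before it. A parallel implementation must therefore start some steps from an outdated model, and the resulting error limits how rarely threads can communicate.

SymSGD, due to Maleki, Musuvathi and Mytkowicz (2017), corrects this error to first order. A thread runs SGD on a block of examples and differentiates the result with respect to its starting point. This Jacobian, the *model combiner*, is later applied to the change $\Delta w$ in the global model. Since the combiner is too large to store, the thread keeps a random projection with $k$ columns.

The main theorem of that paper asserts almost sure convergence to the minimizer $w^*$. Besides convexity and bounded Hessians, it assumes
$$\|G_z(w)\|\le b_G\|w-w^*\|,\qquad \|\Delta w\|\le\min(1,\,b_{\Delta w}\|w_t-w^*\|),\tag{1}$$
where $G_z$ is the gradient on example $z$. The first condition excludes label noise. The second restricts the run itself and involves the unknown optimum. The theorem does not say which projection sizes, block sizes or thread counts are safe.

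This paper answers that question with three results.

- **Convergence.** SymSGD converges almost surely when $k$ exceeds an explicit threshold $k^*$. The threshold has an upper bound that depends on neither the number of threads nor the number of features (Theorem 3.1).
- **Divergence.** On every full-rank least-squares dataset, the second moment is unbounded when $k<k^*$. With Gaussian projections, the run is almost surely unbounded when $k\le k^*-K_0$, for an absolute constant $K_0$ (Theorem 3.2).
- **Sequential semantics.** With bounded blocks and delays, both conditions in (1) can be deleted. With bounded blocks and a staleness check, delays may be arbitrary as long as old models are eventually retired. Under polynomial learning rates, $O(\log\log T)$ broadcasts preserve the sequential path to leading order (Theorem 3.3).

## 2 The SymSGD Algorithm

Let $C(w)$ be the average of costs $C_z(w)$ over a finite dataset, with $w\in\mathbb R^f$. Write $G,G_z$ for the gradients and $H_z$ for the Hessian of $C_z$. Step $t$ of SGD maps $w$ to $w-\gamma_tG_{z_t}(w)$.

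### 2.1 Model Combiners

Split the steps into blocks $B_i=\{t_i,\dots,t_{i+1}-1\}$, with $t_0=1$. Let $S_i(w)$ be the result of running block $i$ from $w$. Sequential SGD computes $\bar w_{i+1}=S_i(\bar w_i)$ from $\bar w_0=w_0$.

In SymSGD, block $i$ starts from an earlier global model $w_{r(i)}$, where $r(i)\le i$. Fix a radius $\rho\in(0,\infty]$ and set
$$\Delta_i=\begin{cases}w_i-w_{r(i)}&\text{if }\|w_i-w_{r(i)}\|\le\rho,\\0&\text{otherwise.}\end{cases}$$
The second case is a *forced synchronization*: the block is rerun from $w_i$. With $v_i=w_i-\Delta_i$, $M_i=S_i'(v_i)$ and $N_i=M_i-I$, the update is
$$w_{i+1}=S_i(v_i)+\Delta_i+N_iA_iA_i^T\Delta_i,\tag{2}$$
where $A_i$ is a random $f\times k$ matrix. For $\rho=\infty$ this is the update of Maleki et al.

### 2.2 Schedules

We measure block size and delay in units of learning rate:
$$s_i=\sum_{t\in B_i}\gamma_t,\qquad \delta_i=s_{r(i)}+\dots+s_{i-1}.$$
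Map-reduce on $P$ threads has $i-r(i)\le P-1$. In the *round-robin* schedule, each thread rereads the global model after its own merge, so $r(i)=\max(0,i-d)$ with $d=P-1$.

### 2.3 Assumptions

**Assumption 1.** The examples $z_t$ are independent and uniform. Each $C_z$ is twice continuously differentiable, with $\|H_z\|\le L$. The learning rates satisfy $0<\gamma_t<1/L$, $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$. The rates, blocks, schedule and $w_0$ are deterministic.

**Assumption 2.** The entries of all the matrices $\sqrt k\,A_i$ are i.i.d. and independent of the examples. They have mean 0, variance 1 and fourth moment 3. They are bounded unless Gaussian entries are explicitly allowed.

**Assumption 3.** $C$ is convex, and $H=\nabla^2C(w^*)$ is positive definite, with eigenvalues $\lambda_1,\dots,\lambda_f$. Each $H_z$ is $L_2$-Lipschitz.

The sparse distribution of Achlioptas (2003), equal to $\pm\sqrt3$ with probability $1/6$ each and 0 otherwise, satisfies Assumption 2. Linear and logistic regression satisfy Assumption 3 when the features span $\mathbb R^f$ and a minimizer exists.

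## 3 The Dimension of a Projected Combiner

### 3.1 The Variance of Projection

Let $\xi_i=(A_iA_i^T-I)\Delta_i$. A column $g$ of $\sqrt k\,A_i$ satisfies $E[gg^T\Delta\Delta^Tgg^T]=\|\Delta\|^2I+2\Delta\Delta^T$. This gives the formula of Maleki et al.:
$$E[\xi_i\mid\Delta_i]=0,\qquad E[\xi_i\xi_i^T\mid\Delta_i]=\frac{\|\Delta_i\|^2I+\Delta_i\Delta_i^T}{k}.\tag{3}$$

Projection errors enlarge later staleness vectors, which in turn enlarge later projection errors. To see the gain of this loop, take round-robin blocks of size $s$ and an eigendirection with $m=e^{-s\lambda_j}$. An error enters with factor $m-1$ and then decays by $m$ per block. It affects only the newer model for $d$ blocks, and both models afterwards. Its total squared effect on staleness is
$$(1-m)^2\Big[\sum_{h=0}^{d-1}m^{2h}+(1-m^d)^2\sum_{h\ge0}m^{2h}\Big]=2\,\frac{1-m}{1+m}\,(1-m^d).\tag{4}$$

### 3.2 The Threshold

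For $0<s<\infty$ and $0<\delta\le\infty$, define
$$\varphi_j=2\tanh(s\lambda_j/2)\,(1-e^{-\delta\lambda_j}).$$
Let $k^*=k^*(s,\delta)$ be the unique solution greater than $\max_j\varphi_j$ of
$$\sum_{j=1}^f\frac{\varphi_j}{k^*-\varphi_j}=1.\tag{5}$$
Bounding the denominators gives
$$\sum_j\varphi_j\le k^*\le\sum_j\varphi_j+\max_j\varphi_j\le2+\min\{2f,\ s\operatorname{tr}H,\ s\delta\operatorname{tr}H^2\}.\tag{6}$$

Assumptions 1–3 are in force in the following theorems.

**Theorem 3.1 (Convergence).** *Let $\limsup s_i\le s$ and $\limsup\delta_i\le\delta$. Suppose that either*

1. *$\delta<\infty$ and $k>k^*(s,\delta)$; or*
2. *$\gamma_t=\gamma_1t^{-a}$ with $1/2<a<1$, and $k>\Lambda k^*(s,\delta)$, where $\Lambda=\limsup t_i/t_{r(i)}<\infty$.*

*There is $\rho_0>0$ such that, for every $\rho\le\rho_0$, almost surely $w_i\to w^*$ and only finitely many synchronizations are forced. In case 2, $\|w_i-w^*\|^2/\gamma_{t_i}$ is bounded in probability.*

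*If all $C_z$ are quadratic, one may take $\rho=\infty$ and allow Gaussian entries. In that case also $E\|w_i-w^*\|^2\to0$.*

**Theorem 3.2 (Divergence).** *Consider least squares with $w_0\ne w^*$ and $\rho=\infty$. Use the round-robin schedule with $d\ge1$, let $s_i\to s\in(0,\infty)$, and put $k^*=k^*(s,ds)$.*

1. *If $k<k^*$, then $\sup_iE\|w_i-w^*\|^2=\infty$, for bounded or Gaussian entries.*
2. *There is an absolute constant $K_0$ such that, for Gaussian entries and $k\le k^*-K_0$, almost surely $\sup_i\|w_i\|=\infty$.*

The constant $K_0$ does not depend on the data, the dimension, the block size or the number of threads.

### 3.3 Blocks of Bounded Length

If blocks contain a bounded number of examples, then $s_i\to0$ and the threshold vanishes.

**Theorem 3.3.** *Suppose $\sup_i|B_i|<\infty$, and let $k\ge1$ be arbitrary.*

1. *If $i-r(i)$ is bounded, then $w_i\to w^*$ almost surely for every $\rho\le\infty$. Here Assumption 3 can be replaced by $(w-w^*)\cdot G(w)>0$ for $w\ne w^*$.*
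2. *If $r(i)\to\infty$ and $\rho$ is small enough, then almost surely $w_i\to w^*$ and only finitely many synchronizations are forced.*
3. *In part 2, suppose also that $\gamma_t=\gamma_1t^{-a}$ and that $t_{r(i)}\ge t_i^b$ for large $i$, where $a,b\in(1/2,1)$. Then, almost surely,*
$$\|w_i-\bar w_i\|=O(t_i^{-p})\quad\text{for every }p<ab.$$
*In particular, $\|w_i-\bar w_i\|=o(\sqrt{\gamma_{t_i}})$.*

Part 1 is the original conclusion, for fixed block length and thread count, without either condition in (1). By part 3, SymSGD inherits any limit law of $(\bar w_i-w^*)/\sqrt{\gamma_{t_i}}$. Appendix A.8 shows that the radius in part 2 must depend on the cost.

### 3.4 Examples

Logistic regression with $\|x\|\le1$ has $\operatorname{tr}H\le1/4$. By (6), $k>2+s/4$ suffices for any fixed number of threads.

With $\gamma_t=\gamma_1t^{-a}$, broadcast the model whenever the example count doubles, so that $\Lambda=2$. Since $k^*\le2s\operatorname{tr}H$, Theorem 3.1 allows $k=1$ when $s<1/(4\operatorname{tr}H)$. Processing $T$ examples then takes $O(\log T)$ broadcasts and $O(T^{1-a})$ merges.

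With bounded blocks, broadcast at example counts $T_{j+1}\approx T_j^{1/b}$. Theorem 3.3 then needs only $O(\log\log T)$ broadcasts. In all three examples, merges remain sequential and cost $O(kf)$ per block.

## 4 Related Work

The closest work is Maleki et al. (2017). The algorithm, formula (3), and the suggestion to trigger communication by measuring $\|\Delta w\|$ are theirs. Their convergence argument gives the Taylor-remainder term a favorable sign, although the supporting lemma bounds only its magnitude. We therefore do not rely on that argument. We know of no earlier convergence threshold for SymSGD.

Zheng et al. (2017) correct stale gradients with a diagonal Hessian approximation and analyze bounded delays. Without correction, Zhou et al. (2021) prove almost sure convergence under unbounded delays by slowing the learning rate, for example to $1/(t\log t)$ for linearly growing delays. Their class of objectives is broader. Theorem 3.3(2) places no condition linking delays to learning rates.

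Mishchenko et al. (2022) and Koloskova et al. (2022) obtain finite-time bounds governed by the number of workers or the average delay. Our check resembles the rule of Cohen et al. (2021), who discard gradients computed too far from the current model. One-shot averaging can be statistically efficient (Zhang et al., 2013), but does not aim to follow the sequential path. Parallel Newton methods do follow it, using repeated passes (Gonzalez et al., 2025).

Equations of the form (5) are classical for LMS filters (Feuer and Weinstein, 1985). Song et al. (2026) derive related mean-square thresholds for zeroth-order methods, and Liu (2026) studies the stability of repeated unbiased low-rank approximation. Our positive-eigenvector weights come from this tradition. Using a negative power of a Lyapunov function to prove instability is also classical (Khasminskii, 2012). The new elements here are the gain (4), its validity for nonlinear costs and irregular schedules, and the almost sure converse with an additive gap.

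## 5 Conclusion

Equation (5) determines how many columns SymSGD needs, exactly in mean square and up to an additive constant almost surely. Both converses are for least squares, and we have not optimized $K_0$. The results are asymptotic, and $\rho_0$ depends on the problem. Nonsmooth costs, data-dependent schedules and racy updates remain open.

## Appendix

Take $w^*=0$ and use coordinates in which $H$ is diagonal. Formula (3) is unchanged by this rotation. Set
$$\lambda=\min_j\lambda_j,\qquad q_i=\sum_{t\in B_i}\gamma_t^2,\qquad m_i=e^{-s_iH},\qquad \Pi_{i,l}=m_{i-1}\cdots m_{l+1}\quad(l<i).$$
Let $\mathcal F_i$ contain the examples and projections of blocks before $i$. Constants in $\lesssim$ and $O(\cdot)$ may depend on the costs, learning rates, schedule and law of $A_i$. They do not depend on $i$, $\rho$, or the parameters $\varepsilon,i_0$ introduced below.

We use the following theorem of Robbins and Siegmund (1971). Suppose nonnegative adapted sequences satisfy
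$$E[V_{t+1}\mid\mathcal G_t]\le(1+a_t)V_t+b_t-c_t.$$
Then, almost surely on $\{\sum(a_t+b_t)<\infty\}$, $V_t$ converges and $\sum c_t<\infty$.

### A.1 Convergence Proof

We state three lemmas and defer their proofs.

**Lemma A.1 (One block).** *For fixed $w,w'$,*
$$\|S_i(w)-w\|\lesssim s_i(1+\|w\|),\qquad \|S_i'(w)-I\|\lesssim s_i,$$
$$\|S_i'(w)-S_i'(w')\|\lesssim L_2s_i\|w-w'\|,$$
*and*
$$\begin{aligned}
\|ES_i(w)-m_iw\|&\lesssim L_2s_i\|w\|^2+q_i(1+\|w\|),\\
E\|S_i(w)-ES_i(w)\|^2&\lesssim q_i(1+\|w\|^2),\\
E\|S_i'(w)-m_i\|^2&\lesssim L_2^2s_i^2\|w\|^2+q_i.
\end{aligned}$$

Consequently, (2) can be written as
$$w_{i+1}=S_i(w_i)+N_i\xi_i+R_i,\qquad \|R_i\|\lesssim s_i\min\{\|\Delta_i\|,\ L_2\|\Delta_i\|^2\},\tag{7}$$
where $R_i=S_i(v_i)+M_i\Delta_i-S_i(w_i)$.

**Lemma A.2 (Trapping).** *There is a constant $K_1$ such that the following hold for all small enough $\rho$.*

1. *Almost surely, $\limsup\|w_i\|<K_1\rho$.*
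2. *If $r(i)\to\infty$, then $w_i\to0$ almost surely on $\{\sum s_i^2\|\Delta_i\|^2<\infty\}$.*

*For quadratic costs, part 2 holds for all $\rho\le\infty$ and allows Gaussian entries.*

Given $i_0$, let $\chi_i$ be the indicator that $\|w_l\|\le K_1\rho$ for all $i_0\le l\le i$. For quadratic costs, set $\chi_i=1$ instead.

**Lemma A.3 (Second moments).** *Under the hypotheses of Theorem 3.1, there are $\rho_0>0$ and a positive sequence $g_i\to0$, with $\sum s_ig_i<\infty$, such that*
$$\sup_{i\ge i_0}\ g_i^{-1}E\big[\chi_i(\|w_i\|^2+\|\Delta_i\|^2)\big]<\infty$$
*for $\rho\le\rho_0$ and all large $i_0$. In case 2, $g_i$ is a multiple of $\gamma_{t_i}$. For quadratic costs, $\rho_0=\infty$ and Gaussian entries are allowed.*

**Proof of Theorem 3.1.** Both cases imply $r(i)\to\infty$. By Lemma A.2(1), or trivially for quadratic costs, the probability that $\chi_i=1$ for all $i\ge i_0$ tends to one as $i_0\to\infty$.

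Lemma A.3 gives $E\sum_{i\ge i_0}s_i^2\chi_i\|\Delta_i\|^2<\infty$. Hence $\sum s_i^2\|\Delta_i\|^2<\infty$ almost surely, and Lemma A.2(2) gives $w_i\to0$. It follows that $w_i-w_{r(i)}\to0$, so the check eventually stops firing.

The bound in probability follows from Lemma A.3 and Markov's inequality. For quadratic costs, Lemma A.3 gives mean-square convergence directly. ∎

### A.2 Divergence Proof

The additive gap comes from the next lemma.

**Lemma A.4.** *There is an absolute constant $K$ with the following property. Let $\Gamma:\mathbb R^f\to\ell^2$ be linear, and suppose $W=\Gamma^T\Gamma$ satisfies $\|W\|\le3$ and $\operatorname{tr}W\ge k+K$. Let $\|\mathbf a\|^2+\|\Delta\|^2=1$, and let $\xi=(AA^T-I)\Delta$ for a Gaussian projection $A$. Then $U=\|\mathbf a+\Gamma\xi\|^2$ satisfies*
$$EU^{-1/16}\le1-\frac{\|\Delta\|^2}{2k}.$$

**Proof of Theorem 3.2.** For least squares, $S_i(w)=M_iw+S_i(0)$, the matrix $M_i$ depends only on the examples, and $R_i=0$.

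*Fixing the examples.* By Lemma A.1, almost surely $M_i\to e^{-sH}$ and $\sum\|S_i(0)\|^2<\infty$. Since $\|e^{-sH}\|<1$, it follows that $\sum\|\bar w_i\|^2<\infty$.

We claim that $\bar\Delta_i=\bar w_i-\bar w_{r(i)}$ is nonzero infinitely often, almost surely. Otherwise $\bar w_i$ is eventually periodic, and hence eventually zero. There are two cases.

- If $G_z(0)=0$ for every $z$, then $\bar w_i=M_{i-1}\cdots M_0w_0\ne0$, because $\gamma_tL<1$.
- Otherwise, no $u$ satisfies $u=\gamma_tG_z(u)$ for every $z$, since averaging would force $u=0$. The last example of each block therefore makes $\bar w_{i+1}\ne0$ with conditional probability bounded below. This happens infinitely often.

Fix an example sequence with these properties. Expectations are now over the projections only.

Let $M_{i,l}=M_{i-1}\cdots M_{l+1}$ for $l<i$, and $M_{i,l}=0$ otherwise. Unrolling (7) gives
$$\Delta_i=\bar\Delta_i+\sum_{l<i}\Gamma_{i,l}\xi_l,\qquad \Gamma_{i,l}=(M_{i,l}-M_{r(i),l})N_l.\tag{8}$$
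For fixed $h$, the matrix $\Gamma_{l+h,l}$ tends to a diagonal matrix as $l\to\infty$. It decays geometrically in $h$, uniformly in $l$. By (4), every diagonal $Q$ therefore satisfies
$$\sum_{i>l}\Gamma_{i,l}^TQ\,\Gamma_{i,l}\longrightarrow Q\operatorname{diag}(\varphi_j).\tag{9}$$

*Part 1.* Take $Q=\operatorname{diag}(\omega_j)$ with $\omega_j=1/(k^*-\varphi_j)$, and write $\|u\|_Q^2=u^TQu$. We have $\sum\varphi_j\omega_j=1$ and $1+\varphi_j\omega_j=k^*\omega_j$. Thus (3) gives
$$E[\xi_l^TQ\operatorname{diag}(\varphi_j)\xi_l]=\frac{k^*}{k}E\|\Delta_l\|_Q^2.$$
By (9) and the geometric decay, there are $\kappa>1$, $J$ and $i_0$ such that
$$\sum_{i=l+1}^{l+J}E\|\Gamma_{i,l}\xi_l\|_Q^2\ge\kappa E\|\Delta_l\|_Q^2\qquad(l\ge i_0).$$
The terms in (8) are orthogonal in $L^2$. Hence $Z_n=\sum_{i=i_0}^nE\|\Delta_i\|_Q^2$ satisfies $Z_{n+J}\ge\kappa Z_n$. It is eventually positive because $\bar\Delta_i\ne0$ infinitely often, so it grows exponentially.

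By Fatou's lemma over the examples, the unconditional averages $n^{-1}\sum_{i\le n}E\|\Delta_i\|^2$ tend to infinity. This proves part 1.

*Part 2.* Let $E_i$ denote conditioning on $A_0,\dots,A_{i-1}$. Consider the predicted future staleness
$$U_i=\sum_{h\ge i}\|E_i\Delta_h\|^2.$$
For $h\ge i$ we have $E_i(w_h-\bar w_h)=M_{h,i-1}(w_i-\bar w_i)$. Thus, for large $i$,
$$U_i\lesssim\max_{i-d\le l\le i}\|w_l-\bar w_l\|^2+\sum_{h\ge i}\|\bar\Delta_h\|^2.\tag{10}$$
Moreover, $U_i$ is a polynomial in Gaussian variables with mean at least $\sum_{h\ge i}\|\bar\Delta_h\|^2>0$. So $U_i>0$ almost surely.

By (8), $U_{i+1}=\|\mathbf a+\Gamma\xi_i\|^2$, where $\mathbf a=(E_i\Delta_h)_{h>i}$ and $\Gamma=(\Gamma_{h,i})_{h>i}$. Also $\|\mathbf a\|^2+\|\Delta_i\|^2=U_i$. Take $K_0=K+3$. By (6) and (9), Lemma A.4 applies after rescaling, for all large $i$. With $p=1/16$, it gives
$$E_iU_{i+1}^{-p}\le U_i^{-p}-\frac{\|\Delta_i\|^2}{2k\,U_i^{1+p}}.$$
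Therefore $U_i$ has a limit in $(0,\infty]$, and $\sum\|\Delta_i\|^2/U_i^{1+p}<\infty$.

On the event that the limit is finite, $\sum\|\Delta_i\|^2<\infty$. Then $\sum E_i\|N_i\xi_i\|^2<\infty$, so $N_i\xi_i\to0$ almost surely on that event. Eventual contraction of $M_i$ gives $w_i-\bar w_i\to0$, and (10) gives $U_i\to0$, a contradiction.

Thus $U_i\to\infty$ almost surely. By (10), the run is unbounded. ∎

### A.3 Proof of Theorem 3.3

Bounded block length implies $\sum s_i^2<\infty$.

*Part 1.* The first two bounds of Lemma A.1 need only Assumption 1. They give
$$\|w_{i+1}-S_i(w_i)\|\lesssim s_i\|\Delta_i\|,\qquad \|w_{i+1}-w_i\|\lesssim s_i(1+\|w_i\|+\|\Delta_i\|).$$
Put $Y_i=1+\max_{l\le i}E\|w_l\|^2$. Summing the second bound over the delay gives $E\|\Delta_i\|^2\lesssim\delta_i^2Y_i$. An ordinary SGD step satisfies
$$E\|u-\gamma_tG_{z_t}(u)\|^2\le\|u\|^2-2\gamma_t\,u\cdot G(u)+O(\gamma_t^2)(1+\|u\|^2).\tag{11}$$
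Hence $Y_{i+1}\le(1+O(q_i+s_i\delta_i))Y_i$. Bounded delay and Cauchy–Schwarz give $\sum s_i\delta_i<\infty$, so $Y_i$ is bounded.

Let $y_t$ follow ordinary SGD from $w_i$ within block $i$, and jump to $w_{i+1}$ at its end. The jumps change $\|y_t\|^2$ by amounts whose expected absolute values are summable. Robbins–Siegmund and (11) show that $\|y_t\|$ converges and $\sum\gamma_t\,y_t\cdot G(y_t)<\infty$. A positive limit would keep $y_t\cdot G(y_t)$ bounded below by compactness. The limit is therefore zero.

*Part 2.* Since $\|\Delta_i\|\le\rho$, Lemma A.2(2) applies. The check eventually stops firing, as in A.1.

*Part 3.* Constants here may depend on the sample path. We have $t_i\asymp i$ and $s_i\asymp i^{-a}$. Splitting sums at $l=i/2$ gives, for $h\ge0$,
$$\sum_{1\le l<i}\|\Pi_{i,l}\|s_ll^{-h}=O(i^{-h}),\qquad \sum_{1\le l<i}\|\Pi_{i,l}\|^2s_l^2l^{-2h}=O(i^{-a-2h}).\tag{12}$$
The terms with $l<i/2$ are smaller than any power of $i$.

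Suppose martingale differences satisfy $\|\mu_l\|\le s_lc_l$, where $c_l$ is predictable and almost surely $O(l^{-h})$. Then, almost surely,
$$\Big\|\sum_{l<i}\Pi_{i,l}\mu_l\Big\|=O\big(i^{-h-a/2}\sqrt{\log i}\big).\tag{13}$$
To see this, apply Azuma's inequality, (12) and Borel–Cantelli to $\mu_l\mathbf 1\{c_l\le nl^{-h}\}$ for each integer $n$.

Write $w_{i+1}=m_iw_i+\beta_i+\mu_i$, where $\mu_i=w_{i+1}-E[w_{i+1}\mid\mathcal F_i]$. Part 2, Lemma A.1 and (7) give
$$\|\beta_i\|=O\big(s_i(\|w_i\|^2+\|\Delta_i\|^2+i^{-a})\big),\qquad \|\mu_i\|\lesssim s_i(1+\|w_i\|+\|\Delta_i\|).$$

Fix $0<h<a/2$ and $1/2<b'<b$, and let $X(u)=\sup_{i\ge u}\|w_i\|$. For large $u$, every $l\ge u/2$ has $r(l)\ge u^{b'}$. By (12) and (13),
$$X(u)=O\big(X(u^{b'})^2+u^{-a/2}\sqrt{\log u}\big).$$
A suitable constant multiple $Y$ of $X$ therefore satisfies $Y(u)\le\max\{Y(u^{b'})^2,u^{-h}\}$ for all $u$ beyond some $u_1$. Enlarge $u_1$ so that $Y(u_1^{b'})\le1/2$.

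The exponent $\ell(u)=\log(1/Y(u))/\log u$ has a positive lower bound on $[u_1^{b'},u_1]$. Beyond $u_1$ it obeys
$$\ell(u)\ge\min\{2b'\ell(u^{b'}),\,h\}.$$
Since $2b'>1$, iteration gives $\ell(u)\ge h$ for large $u$. Thus $\|w_i\|=O(i^{-h})$ and $\|\Delta_i\|=O(i^{-bh})$. The schedule $r(i)=i$ gives $\|\bar w_i\|=O(i^{-h})$.

Now subtract the recursions for $w_i$ and $\bar w_i$. Their predictable terms differ by $O(s_ii^{-2bh})$. The map $w\mapsto S_i(w)-w$ is $O(s_i)$-Lipschitz, so the difference of their martingale terms has the predictable bound
$$O\big(s_i(\|w_i-\bar w_i\|+\|\Delta_i\|)\big)=O(s_ii^{-bh}).$$
Equations (12) and (13) give $\|w_i-\bar w_i\|=O(i^{-2bh})$. Let $h$ approach $a/2$. ∎

### A.4 Proof of Lemma A.1

Let $u_t$ be the local iterates started from $w$, and let $J_t$ be their Jacobians. Then
$$J_{t+1}=(I-\gamma_tH_{z_t}(u_t))J_t,\qquad \|J_t\|\le e^{Ls_i}.$$
The first three bounds follow from Gronwall's inequality and by telescoping this product.

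Inequality (11) gives $E\|u_t\|^2\lesssim\|w\|^2+q_i$. We also have
$$\|G(u)-Hu\|\le\tfrac12L_2\|u\|^2,\qquad \Big\|\prod_{t\in B_i}(I-\gamma_tH)-m_i\Big\|\lesssim q_i.$$
Unrolling $Eu_{t+1}=(I-\gamma_tH)Eu_t-\gamma_tE[G(u_t)-Hu_t]$ proves the bound on the mean.

Let $\tilde u_t$ be full gradient descent from $w$. Then
$$E\|u_{t+1}-\tilde u_{t+1}\|^2\le(1+\gamma_tL)^2E\|u_t-\tilde u_t\|^2+O(\gamma_t^2)(1+\|w\|^2),$$
which proves the variance bound.

Finally, write
$$J_{t+1}=(I-\gamma_tH)J_t-\gamma_t(\nabla^2C(u_t)-H)J_t-\gamma_t(H_{z_t}(u_t)-\nabla^2C(u_t))J_t.$$
After unrolling, the middle terms have total $L^2$ norm $O(L_2s_i(\|w\|+\sqrt{q_i}))$. The last terms are martingale differences, with total $L^2$ norm $O(\sqrt{q_i})$. ∎

### A.5 Proof of Lemma A.2

First consider an adapted process
$$y_{t+1}=y_t-\gamma_t(G_{z_t}(y_t)+e_t)+\zeta_t,$$
where $z_t$ is independent of the past $\mathcal G_t$. Suppose that $\|e_t\|\le c_t$, $E[\zeta_t\mid\mathcal G_t]=0$ and $E[\|\zeta_t\|^2\mid\mathcal G_t]\le\nu_t$, with $c_t,\nu_t$ measurable in $\mathcal G_t$.

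**Claim.** If $\eta>0$ and $L_2\eta\le\lambda$, then $\limsup\|y_t\|\le\eta$ almost surely on $\{\limsup c_t\le\lambda\eta/4,\ \sum\nu_t<\infty\}$.

On the sphere $\|y\|=\eta$, we have $y\cdot G(y)/\|y\|\ge\lambda\eta/2$. Convexity extends this to $\|y\|\ge\eta$. The function $V(y)=(\|y\|-\eta)_+^2$ has a 2-Lipschitz gradient. Writing $V_t=V(y_t)$, we obtain
$$E[V_{t+1}\mid\mathcal G_t]\le V_t-\tfrac13\lambda\eta\gamma_t\sqrt{V_t}+2\gamma_t\sqrt{V_t}\,(c_t-\lambda\eta/3)_++O_\eta(\gamma_t^2)(1+V_t+c_t^2)+2\nu_t.$$
On the stated event, the positive-part term is eventually zero. Robbins–Siegmund shows that $V_t$ converges and $\sum\gamma_t\sqrt{V_t}<\infty$. Thus $V_t\to0$, proving the claim.

Let $u_t,J_t$ be the local iterates and Jacobians of block $i$, started from $v_i$.

*Part 1.* Reveal $A_i$ at the start of its block and set
$$y_t=u_t+\Delta_i+(J_t-I)A_iA_i^T\Delta_i.$$
This interpolates between $w_i$ and $w_{i+1}$. It has the form above, with $\zeta_t=0$ and
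$$e_t=G_{z_t}(u_t)-G_{z_t}(y_t)+H_{z_t}(u_t)J_tA_iA_i^T\Delta_i.$$
Bounded entries give $\|e_t\|\lesssim\rho$. Apply the claim with $\eta$ a constant multiple of $\rho$.

*Part 2.* Instead set $y_t=u_t+J_t\Delta_i$ within the block. Reveal $A_i$ only on the last step, and add $\zeta_t=N_i\xi_i$ there. Now $c_t\lesssim L_2\|\Delta_i\|^2$, and the block contributes $O(s_i^2\|\Delta_i\|^2)$ to $\sum\nu_t$.

If $L_2=0$, the claim with arbitrarily small $\eta$ finishes the proof, without using bounded entries. Otherwise, apply it for rational $\eta$. For small $\rho$, on the stated event, $\Omega=\limsup\|w_i\|$ satisfies
$$\Omega\lesssim L_2\limsup\|\Delta_i\|^2\le2L_2\rho\,\Omega.$$
The last inequality uses $r(i)\to\infty$. Part 1 gives $\Omega<\infty$, so $\Omega=0$ for small enough $\rho$. ∎

### A.6 Proof of Lemma A.3

Enlarge $s$ and $\delta$ slightly, preserving the strict inequality on $k$, so that $s_i\le s$ and $\delta_i\le\delta$ eventually. Choose $\Lambda'>1$, with $\Lambda'>\Lambda$ in case 2, such that
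$$\kappa^2:=\Lambda'k^*/k<1.$$
Let $\varepsilon\in(0,\min\{1,\lambda\}]$ be small, to be fixed at the end.

*Weights.* We choose $g_i$ so that, for large $i$,
$$g_{i+1}\ge e^{-\varepsilon s_i}g_i+q_i,\qquad g_{r(i)}\le\Lambda'g_i.\tag{14}$$

In case 1, take $g_0=1$ and equality in the first condition. The second holds once $e^{\varepsilon\delta}\le\Lambda'$. Since $\sum q_i<\infty$ and $\sum s_i=\infty$, we have $g_i\to0$. Summing the recursion gives $\sum s_ig_i<\infty$.

In case 2, take $g_i=4\gamma_{t_i}/\varepsilon$. Here $q_i\le s_i\gamma_{t_i}$, and
$$\gamma_{t_{i+1}}/\gamma_{t_i}\ge1-\sum_{t\in B_i}t^{-1}=1-o(s_i).$$
These facts and $\Lambda'>\Lambda$ give (14). They also give $\sum s_i\gamma_{t_i}\lesssim\sum q_i<\infty$.

*Localization.* Take $\rho$ with $L_2\rho\le\varepsilon$. Take $i_0$ so large that the preceding bounds, and $q_i\le\varepsilon^2s_i$, hold from $i_0$ on. Define
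$$x_{i_0}=w_{i_0},\qquad x_{i+1}=m_ix_i+\chi_i(w_{i+1}-m_iw_i),\qquad D_i=\chi_i\Delta_i.$$
If $\chi_i=1$, then $x_l=w_l$ for $i_0\le l\le i$. So whenever $r(i)\ge i_0$, the vector $D_i$ equals either $x_i-x_{r(i)}$ or zero.

By (7),
$$x_{i+1}=m_ix_i+(m_i-I)\chi_i\xi_i+\beta_i+\mu_i.$$
Here $\beta_i=\chi_i(E[S_i(w_i)+R_i\mid\mathcal F_i]-m_iw_i)$. The martingale difference $\mu_i$ consists of the centered part of $\chi_i(S_i(w_i)+R_i)$ and the term $\chi_i(M_i-m_i)\xi_i$. Lemma A.1 and (3) give
$$\begin{aligned}
\|\beta_i\|&\lesssim\varepsilon s_i(\|x_i\|+\|D_i\|)+q_i,\\
E[\|\mu_i\|^2\mid\mathcal F_i]&\lesssim\varepsilon^2s_i(\|x_i\|^2+\|D_i\|^2)+q_i.
\end{aligned}\tag{15}$$
When $L_2=0$, these hold with $\chi_i=1$ and no restriction on $\rho$.

*The norm.* Put $\pi_j=\varphi_j/(k^*-\varphi_j)$. By (5),
$$\sum_j\pi_j=1,\qquad \varphi_j(1+\pi_j)=k^*\pi_j.\tag{16}$$
For a finite horizon $n$, define the finite quantities
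$$\mathsf D^2=\max_{i_0\le i\le n}\max_j\frac{ED_{ij}^2}{\pi_jg_i},\qquad \mathsf X^2=\max_{i_0\le i\le n}\frac{E\|x_i\|^2}{g_i}.$$
We must bound them independently of $n$.

By (14), $g_l\le g_ie^{\varepsilon(s_l+\dots+s_{i-1})}$. Since $\|\Pi_{i,l}\|=e^{-\lambda(s_{l+1}+\dots+s_{i-1})}$, sums over $i_0\le l<i$ satisfy
$$\sum_l\|\Pi_{i,l}\|s_l\sqrt{g_l}\lesssim\sqrt{g_i},\qquad \sum_l\|\Pi_{i,l}\|^2s_lg_l\lesssim g_i,\qquad \sum_l\|\Pi_{i,l}\|q_l\le g_i.$$
Let $y_i=\sum_{l=i_0}^{i-1}\Pi_{i,l}(m_l-I)\chi_l\xi_l$. Use (15), the triangle inequality for the $\beta_l$, and orthogonality for the $\mu_l$. This gives
$$\|x_i-y_i\|_{L^2}\le\big(O(\varepsilon)(\mathsf X+\mathsf D)+K_2\big)\sqrt{g_i}.\tag{17}$$
The constant $K_2$ covers the initial condition and the $q_l$ terms. It may depend on $\varepsilon$ and $i_0$, but not on $n$.

*The gain.* Fix a coordinate $j$ and put $\theta_j=\tanh(s\lambda_j/2)$. Write $m_{lj}$ and $\Pi_{i,l,j}$ for diagonal entries. Since $(1-m_{lj})^2\le\theta_j(1-m_{lj}^2)$, formula (3) gives
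$$E[(m_{lj}-1)^2\chi_l\xi_{lj}^2]\le(1-m_{lj}^2)\,\frac{\theta_j(1+\pi_j)}{k}\,\mathsf D^2g_l.\tag{18}$$
For $i_0\le h\le i$,
$$\sum_{l=h}^{i-1}\Pi_{i,l,j}^2(1-m_{lj}^2)g_l\le\big(1-e^{-2\lambda_j(s_h+\dots+s_{i-1})}+O(\varepsilon)\big)g_i.\tag{19}$$
Indeed, the sum telescopes if $g_l$ is replaced by $g_i$. The relative cost of that replacement is $O(\varepsilon)$, because $e^{\varepsilon u}-1\le\varepsilon ue^{\lambda u}$ while the kernel decays as $e^{-2\lambda_ju}$.

In particular, $\|y_i\|_{L^2}\lesssim\mathsf D\sqrt{g_i}$. Now let $r=r(i)\ge i_0$ and $c=e^{-\lambda_j\delta_i}$. The difference $y_{ij}-y_{rj}$ is the sum of $(c-1)y_{rj}$ and the terms from blocks $r,\dots,i-1$. These two parts are orthogonal, so (18) and (19) give
$$E(y_{ij}-y_{rj})^2\le\frac{\theta_j(1+\pi_j)}{k}\big[(1-c^2)+(1-c)^2+O(\varepsilon)\big]\Lambda'\mathsf D^2g_i.$$
We have $\theta_j[(1-c^2)+(1-c)^2]=2\theta_j(1-c)\le\varphi_j$. By (16),
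$$E(y_{ij}-y_{rj})^2\le(\kappa^2+O(\varepsilon))\,\pi_j\mathsf D^2g_i.$$

Combining these estimates with (17) yields
$$\mathsf X\le O(1)\mathsf D+O(\varepsilon)\mathsf X+K_3,\qquad \mathsf D\le(\kappa+O(\varepsilon))\mathsf D+O(\varepsilon)\mathsf X+K_3.$$
Here $K_3$ is independent of $n$ and also covers the finitely many indices with $r(i)<i_0$. Since $\kappa<1$, a small enough $\varepsilon$ bounds both $\mathsf X$ and $\mathsf D$ uniformly in $n$. ∎

### A.7 Proof of Lemma A.4

All constants in this proof are absolute. We use two facts about a nonzero polynomial $F$ of degree at most four in independent standard Gaussians:

- $EF^4\lesssim(EF^2)^2$, by hypercontractivity (Janson, 1997).
- $\Pr(|F|\le u\,E|F|)\lesssim u^{1/4}$ for $u>0$ (Carbery and Wright, 2001).

Put $p=1/16$, $y=\|\Delta\|^2$ and $\tau=\operatorname{tr}W/k>1$. The case $y=0$ is trivial. Expand
$$U=1-y+Z+Y,\qquad Z=2\langle\mathbf a,\Gamma\xi\rangle,\qquad Y=\xi^TW\xi.$$
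By (3), $EZ=0$, $EZ^2\lesssim y/k$ and $EY\ge\tau y$. Thus $EU\ge1+(\tau-1)y$. The Carbery–Wright inequality gives
$$EU^{-2p}\lesssim(EU)^{-2p}.\tag{20}$$

Suppose that $0<c\le EU$ and that a random variable $X$ satisfies $U/c\ge1+X$. Then
$$E(U/c)^{-p}\le1-pEX+O(EX^2)+O\big(\Pr(X<-3/4)^{1/2}\big).\tag{21}$$
To see this, bound $(1+x)^{-p}$ on $x\ge-3/4$ by an everywhere nonnegative quadratic $1-px+O(1)x^2$. On the remaining event, use Cauchy–Schwarz and (20).

*Large $\tau$.* Let $B\ge2$. If $y\le B^{-2}$, take $c=1$ and $X=Z-y+\min(Y,By)$. For $\tau$ large relative to $B$, Carbery–Wright gives $\Pr(Y<By)\le1/2$. Therefore
$$EX\ge(B/2-1)y,\qquad EX^2\lesssim y,\qquad \Pr(X<-3/4)\le\Pr(Z<-1/2)\lesssim y^2.$$
The implied constants do not depend on $B$. Fix $B$ large enough that (21) gives $EU^{-p}\le1-y$.

If $y>B^{-2}$, then $EU\ge\tau/B^2$, and (20) gives $EU^{-p}\le1/2$ for large $\tau$. The lemma thus holds whenever $\tau$ exceeds an absolute constant $\tau_0$.

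*Bounded $\tau$.* Let $\tau\le\tau_0$ and $e=\Delta/\|\Delta\|$. In distribution,
$$\xi=\sqrt y\,\big((\sigma-1)e+\sqrt{\sigma/k}\;g\big),$$
where $k\sigma$ is chi-squared with $k$ degrees of freedom, and $g\sim N(0,I-ee^T)$ is independent of $\sigma$. Hence
$$Y/y=(\sigma-1)^2e^TWe+2(\sigma-1)\sqrt{\sigma/k}\;e^TWg+\sigma\,g^TWg/k.$$
The first two terms have $L^2$ norm $O(1/k)$. The last is a product of independent variables, each with bounded mean and variance $O(1/k)$, because $\operatorname{tr}W^2\le3\tau_0k$. It follows that $\operatorname{Var}U\lesssim y/k$.

Apply (21) with $c=EU$ and $X=U/EU-1$. Hypercontractivity gives $\Pr(X<-3/4)\lesssim(y/k)^2$. Thus, for an absolute $c'>0$,
$$EU^{-p}\le(1+(\tau-1)y)^{-p}(1+O(y/k))\le1-c'(\tau-1)y+O(y/k).$$
Since $\tau-1\ge K/k$, a large enough $K$ completes the proof. ∎

### A.8 The Radius Must Depend on the Cost

Take $f=1$ and a single example. Let its gradient $G$ be smooth and odd, with $G'>0$ and $G(w)=w+1/10$ for $w\ge1/20$. Use one step per block, $\rho=1$ and $w_0=1/10$. Group the blocks into finite rounds of total learning rate at least 3. Every block starts from the model at the beginning of its round, so $r(i)\to\infty$.

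If a round starts in $[1/20,3/20]$, then, until a synchronization is forced,
$$w_{i+1}+\tfrac1{10}=(1-s_i)\big(w_i+\tfrac1{10}\big)-s_i\xi_i.$$
When $\sum\gamma_t^2$ is small enough, Doob's inequality keeps all partial sums of $\sum s_i\xi_i$ within $1/200$ with probability at least $1/2$. On this event, summation by parts bounds the accumulated noise in a round by $1/100$.

No synchronization is then forced, and the round ends within $e^{-3}/4+1/100<1/20$ of $-1/10$. By symmetry, the run oscillates forever. Rescaling $w$ gives the same failure for any radius fixed in advance.
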